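# OVERLAP CONCENTRATION AND REPLICA SYMMETRY BEYOND OPTIMAL BAYESIAN INFERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlap matrix is known to concentrate when the statistician uses exactly the prior and likelihood that generated the data. We show that exactness is not needed in generalized linear models with vector-valued weights, including committee machines. Every non-critical, identifiable Bayes-optimal model has a neighbourhood of wrong priors, likelihoods and temperatures, independent of the dimension, in which the overlap matrices concentrate up to symmetry and the replica-symmetric formula for the free energy is exact. No convexity or high-temperature assumption is made, and almost every parameter value is non-critical. The proof has two main ingredients: an exponential concentration theorem for the overlap in general optimal inference problems, and an inequality showing that stability of state evolution also controls the directions that leave the optimal setting.

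## I. INTRODUCTION

Replica formulas for high-dimensional Bayesian inference are now theorems for spiked matrices and tensors [3], [6] and for generalized linear models (GLMs) [4], [5], [7]. The proofs go through replica symmetry, that is, concentration of the overlap. Barbier [1], [2] proved it for matrix-valued overlaps in any model with a self-averaging free energy, after averaging over a weak side channel; see also [8]. These arguments use the Nishimori identity, so the assumed model must be exactly right.

With a wrong prior, noise level or temperature the posterior is a spin glass, and replica symmetry can break [11]. Replica-symmetric formulas for such students have long been used in physics [9], [10]. For models of perceptron or regression type they have been proved with few samples [12], [13], under log-concavity [14]–[16], or under a log-Sobolev inequality [17]. There are also free energy formulas for mismatched spiked matrices [18], [19] and recent progress on non-convex vector spin glasses [20], but such formulas do not by themselves decide whether replica symmetry holds. To our knowledge, it was not known whether the Bayes-optimal theory of non-convex GLMs survives any fixed amount of mismatch. An error $\varepsilon$ in the model changes posterior weights by $e^{\varepsilon n}$, so the polynomial bounds of [1] give no information.

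We prove that it survives (Theorem 4). The result covers discrete priors and arbitrary sample ratios, and allows state evolution to have several stable fixed points. On the way we obtain exponential overlap concentration with no average over the perturbation (Theorem 2), and describe the posterior when there is no side information at all (Theorem 3).

The plan of first localizing the overlaps and then closing the cavity equations is due to Talagrand [12]. It was used for the Bayes-optimal rank-one spiked Wigner model in [21], where localization comes from an interpolation specific to that model. Ours comes from the innovation process of filtering theory, familiar from stochastic localization [22].

## II. INFERENCE OF TALL MATRICES WITH A WRONG MODEL

### A. General setting

We write $A\cdot B=\mathrm{Tr}(A^\intercal B)$, $|\cdot|$ for the associated norm, and $\preceq$ for the semidefinite order. For random sequences, $A_n\approx B_n$ means that for each $\delta>0$ there is $c>0$ with $\mathbb P(|A_n-B_n|>\delta)\le e^{-cn}$ for large $n$. Constants $C$ do not depend on $n$, and $\xi$ denotes a standard Gaussian vector.

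A signal $X\in[-S,S]^{n\times K}$, with $K$ fixed, is drawn from a prior $P_0$. We observe data $\mathcal D\sim P_{\rm out}(\cdot|X)$ and side information $Y=X\Lambda+Z\Lambda^{1/2}$, where $\Lambda\succeq0$ and $Z$ is standard Gaussian. The free energy, with the sign opposite to [1], is
$$F_n(\Lambda)=\frac1n\ln\int dP_0(x)\,P_{\rm out}(\mathcal D|x)\,e^{x\cdot Y-\frac12x\cdot x\Lambda}.$$
Put $x^0=X$, and let the replicas $x^1,x^2,\dots$ be independent posterior samples, with average $\langle-\rangle$. The overlap matrices are
$$R^{ab}=\tfrac1n(x^a)^\intercal x^b .$$
The Nishimori identity says that $x^0,x^1,\dots$ are i.i.d. given $(\mathcal D,Y)$.

The function $\mathbb EF_n$ is convex in $\Lambda$ [23]. Its gradient $\frac12\mathbb ER^{12}$ is nondecreasing for $\preceq$ when $\Lambda$ increases or data are added. Hence a limit of such functions is differentiable wherever it is differentiable in the direction $I$, because nearby gradients are squeezed between two matrices with nearly equal traces. In particular, it is differentiable at all but countably many points of each line $\Lambda+tI$.

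### B. Teacher and student

In a GLM the rows $X_i$ are i.i.d. with law $p_0$, and $\rho=\mathbb EX_1X_1^\intercal$. The data are $\lfloor\alpha n\rfloor$ independent samples
$$\theta_\mu\sim\mathcal N(0,I_n/n),\qquad y_\mu\sim e^{u_0(y,X^\intercal\theta_\mu)}\pi(dy),$$
where $\pi$ is a probability measure. We assume that $p_0$ is not supported in an affine hyperplane, and that the channel is not constant along any direction of $\mathbb R^K$.

Fix a function $L(y)\ge1$ with $\int e^{jL}d\pi<\infty$ for all $j$. Call $u(y,z)$ *admissible* if $u$ and its $z$-derivatives up to order six are bounded by $L(y)$. We assume that $u_0$ is admissible.

A *student* is a pair $(p,u)$, where $p$ is any probability measure on $[-S,S]^K$ and $u$ is admissible, not necessarily normalized. Take $\Lambda=\lambda I$ with $\lambda\ge0$. The student's posterior is proportional to
$$\mathcal Z(dx)=p^{\otimes n}(dx)\exp\Big(\sum_\mu u(y_\mu,x^\intercal\theta_\mu)+x\cdot Y-\tfrac\lambda2|x|^2\Big),\tag{1}$$
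and $\mathcal Z$ also denotes the total mass. The mismatch is
$$d(p,u)=W_1(p,p_0)+\sup_{y,z}\frac{|u(y,z)-u_0(y,z)|}{L(y)},$$
with $W_1$ the Wasserstein distance. The two priors may thus have different supports.

### C. Examples

The soft committee machine has labels $y=\varphi(z)+\sqrt\kappa\,\xi$, where $\varphi(z)=\sum_k\sigma(z_k)$ and $\sigma$ is, say, $\tanh$. Here $\pi=\mathcal N(0,\kappa)$, $u_0=(y\varphi-\varphi^2/2)/\kappa$ and $L=C(1+|y|)$. The student may use a wrong activation, a wrong noise level, a wrong prior, or a temperature $u=\beta u_0$.

Other examples are the binary perceptron and the sign committee machine, with Gaussian noise in the pre-activations and a positive probability of flipping each label.

## III. THE REPLICA-SYMMETRIC EQUATIONS, AND RESULTS

### A. Regular points of the optimal model

For $r\succeq0$, let $h=rX_1+r^{1/2}\xi$ and
$$\psi(r)=\mathbb E\ln\int dp_0(x)\,e^{h\cdot x-\frac12x^\intercal rx}.$$
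Denote by $\bar x(h)$ and $\Gamma(h)$ the mean and covariance of $X_1$ given $h$.

For $0\preceq q\preceq\rho$, let $\omega\sim\mathcal N(0,q)$ and $z=\omega+(\rho-q)^{1/2}\xi$, and draw $y$ from the channel at $z$. Put
$$P_q(y|\omega)=\mathbb E_\xi e^{u_0(y,z)},\quad \Psi(q)=\mathbb E\ln P_q(y|\omega),\quad \gamma=\nabla_\omega\ln P_q,\quad H=\nabla_\omega\gamma .$$
Gaussian integration by parts gives
$$T_{\rm in}:=2\nabla\psi=\mathbb E\bar x\bar x^\intercal,\qquad T_{\rm out}:=2\nabla\Psi=\mathbb E\gamma\gamma^\intercal,$$
with derivatives $v\mapsto\mathbb E\Gamma v\Gamma$ and $v\mapsto\mathbb EHvH$. Both maps are therefore nondecreasing. Our assumptions give $\Gamma\succ0$, so $0\prec T_{\rm in}(r)\prec\rho$ for $r\succ0$. Since Gaussian convolution is injective, they also give $T_{\rm out}(q)\succ0$ for $q\succ0$.

With $\psi^*(q)=\sup_{r\succeq0}\{\frac12r\cdot q-\psi(r)\}$, define
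$$f(\alpha,\Lambda)=\max_{0\preceq q\preceq\rho}\big\{\alpha\Psi(q)+\tfrac12\Lambda\cdot q-\psi^*(q)\big\}.\tag{2}$$
State evolution is the map $q\mapsto T_{\rm in}(\Lambda+\alpha T_{\rm out}(q))$. We call $(\alpha,\lambda)$, with $\alpha>0$, **regular** if at $\Lambda=\lambda I$:

- the maximizer $q_0$ in (2) is unique and positive definite;
- the derivative of state evolution at $q_0$ has spectral radius less than one.

**Proposition 1 (The optimal model).**

(i) $F_n\approx f(\alpha,\Lambda)$.

(ii) If the maximizer at $\Lambda=\lambda I$ is unique, it is a fixed point of state evolution.

(iii) For every $\alpha>0$, almost every $\lambda>0$ is regular. There is $\alpha_s<\infty$ such that $(\alpha,0)$ is regular for almost every $\alpha>\alpha_s$.

Here $\alpha_s$ is the threshold beyond which a maximizer has full rank, which for a committee machine is the specialization threshold. Formulas of type (i) appear in [4], [5]. We include a proof under our assumptions, following the Hamilton–Jacobi approach of [6], [7].

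Without side information the posterior may have symmetries. Put $G=\{I\}$ if $\lambda>0$, and if $\lambda=0$,
$$G=\{g\in\mathbb R^{K\times K}:\ gq_0g^\intercal=q_0,\ \ P_{q_0}(\cdot|g\omega)=P_{q_0}(\cdot|\omega)\ \text{for all }\omega\}.$$
The model is **identifiable** if $G$ is finite and leaves $p_0$ and $u_0$ invariant. This always holds for $\lambda>0$. For $K=1$ it holds unless the channel is even and the prior is not.

It also holds at every regular point of the soft committee machine with i.i.d. weights. Indeed, $g\in G$ preserves $\mathbb E[y|\omega]=\sum_k\sigma_k(\omega_k)$, where each $\sigma_k$ is bounded and increasing. Comparing Fourier supports shows that the rows of $g$ lie on coordinate axes. By uniqueness, $q_0$ has equal diagonal entries, so $g$ is a signed permutation. Monotonicity removes the signs.

### B. The potential of a student

Let $\vartheta=(m,q,s,\hat m,\hat q,\hat s)$ be $K\times K$ matrices, all symmetric except $m$ and $\hat m$. They define two finite-dimensional models.

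In the *row model*, $\mathsf x^0\sim p_0$. Given $(\mathsf x^0,\xi)$, the vectors $\mathsf x^1,\mathsf x^2,\dots$ are i.i.d. with law proportional to $e^{\mathcal H(x)}p(dx)$, where
$$\mathcal H(x)=(\mathsf x^0)^\intercal(\hat m+\lambda I)x+\xi^\intercal(\hat q+\lambda I)^{1/2}x+\tfrac12x^\intercal(\hat s-\hat q-\lambda I)x .$$

In the *sample model*, $(z^0,\omega)$ is centred Gaussian with covariances $\rho$, $q$ and $\mathbb Ez^0\omega^\intercal=m$, and $y\sim e^{u_0(y,z^0)}\pi(dy)$. Then $z^1,z^2,\dots$ are i.i.d. from $\mathcal N(\omega,s-q)$ tilted by $e^{u(y,z)}$.

The replica-symmetric potential is
$$\Phi_{p,u}(\vartheta)=\mathbb E\ln\!\int\! e^{\mathcal H}dp+\alpha\,\mathbb E\ln\mathbb E_\xi e^{u(y,\omega+(s-q)^{1/2}\xi)}-m\cdot\hat m+\tfrac12q\cdot\hat q-\tfrac12s\cdot\hat s .$$
At a regular point put $\hat q_0=\alpha T_{\rm out}(q_0)$. Then $\vartheta_0=(q_0,q_0,\rho,\hat q_0,\hat q_0,0)$ is a critical point of $\Phi_{p_0,u_0}$, with value $f(\alpha,\lambda I)$.

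### C. Main results

The first result holds in the general setting of Section II-A, with no factorization assumption.

**Theorem 2 (Exponential concentration).** Suppose that $F_n(\Lambda)\approx f(\Lambda)$ for all $\Lambda$ near $\Lambda_0\succ0$, for some deterministic function $f$ differentiable at $\Lambda_0$. Then, at $\Lambda_0$,
$$R^{01}\approx2\nabla f(\Lambda_0).$$

The second concerns the Bayes-optimal GLM with no perturbation. It does not assume identifiability. Let
$$\mathcal O=\{(q_0g^\intercal,\ q_0g'^\intercal,\ gq_0g'^\intercal):g,g'\in G\}.$$

**Theorem 3 (No side information).** Let $\lambda=0$ and $\alpha>0$, and suppose that (2) has a unique maximizer $q_0\succ0$. Then
$$\mathrm{dist}\big((R^{01},R^{02},R^{12}),\mathcal O\big)\approx0 .$$

For the main theorem, let $\mathcal C$ be the set of $x$ such that $X^\intercal x/n$ is closer to $q_0$ than to any other $q_0g^\intercal$, $g\in G$. If $G$ is trivial, $\mathcal C$ is the whole space. For $g\in G$, let $p^g$ be the image of $p$ under $g^{-1}$, and let $u^g(y,z)=u(y,gz)$.

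**Theorem 4 (Replica symmetry under mismatch).** Let $(\alpha,\lambda)$ be regular and the model identifiable. There are $\varepsilon>0$ and a neighbourhood of $\vartheta_0$ such that the following holds for every student with $d(p,u)\le\varepsilon$. The potential $\Phi_{p,u}$ has exactly one critical point $\vartheta$ in that neighbourhood; call its value $\Phi(p,u)$. As $n\to\infty$:

(a) for replicas from the posterior (1) conditioned on $\mathcal C$,
$$R^{01}\to m,\qquad R^{12}\to q,\qquad R^{11}\to s\qquad\text{in probability};$$

(b) for the same replicas, the rows $(X_1,x^1_1,x^2_1,\dots)$ converge in law to the row model;

(c) $\ \frac1n\ln\mathcal Z\to\max_{g\in G}\Phi(p^g,u^g)$ in probability.

The sets $\mathcal Cg^\intercal$ carry all but a vanishing part of the posterior. On $\mathcal Cg^\intercal$ it is the image of the posterior of $(p^g,u^g)$ on $\mathcal C$, so the theorem describes every state.

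When $G$ is trivial, the error matrix of the student's posterior mean therefore concentrates:
$$\tfrac1n(X-\langle x\rangle)^\intercal(X-\langle x\rangle)\to\rho-m-m^\intercal+q .$$

The radius $\varepsilon$ is not explicit. Noiseless or unbounded channels, and a singular $q_0$ at $\lambda=0$, are not covered.

## IV. PROOFS

In Sections IV-A and IV-C, $\tau$ is a small parameter. We write $A\simeq B$ if, outside an exponentially unlikely event, $|A-B|$ is bounded by a deterministic quantity that vanishes with $\tau$.

### A. Exponential concentration: proof of Theorem 2

Put $q=2\nabla f(\Lambda_0)$ and fix $0\preceq E\preceq I$. Let $E_t=I$ on $[-\tau,0]$ and $E_t=E$ on $(0,\tau]$. Realize the side channels with parameters $\Lambda_0+tE_t$ as one process,
$$dY_t=XE_t\,dt+dB_t\,E_t^{1/2},$$
with $B$ a Brownian motion. Let $x$ be a posterior sample at time $0$. Let $\mathcal F_t$ be generated by $\mathcal D$, $(Y_{t'})_{t'\le t}$ and, for $t\ge0$, by $x$. Then $\bar X_t=\mathbb E[X|\mathcal F_t]$ is the posterior mean given $(\mathcal D,Y_t)$.

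The innovation $dN_t=dY_t-\bar X_tE_tdt$ is an $\mathcal F_t$-martingale. If $\phi_t\in[-S,S]^{n\times K}$ is adapted, then
$$\int\phi_t^\intercal(X-\bar X_t)E_t\,dt=\int\phi_t^\intercal dN_t-\int\phi_t^\intercal dB_tE_t^{1/2}.$$
Each term on the right is a continuous martingale, in its own filtration, with quadratic variation at most $Cn$. Hence
$$\tfrac1n\int\phi_t^\intercal(X-\bar X_t)E_t\,dt\approx0.\tag{3}$$
Itô's formula also gives
$$n\,dF_n=\bar X_t\cdot dN_t+\tfrac12E_t\cdot\bar X_t^\intercal\bar X_t\,dt.\tag{4}$$

Let $\bar X_-,\bar X_+$ be the averages of $\bar X_t$ over $[-\tau,0]$ and $[0,\tau]$, and let $Q_-,Q_+$ be those of $\bar X_t^\intercal\bar X_t/n$. Jensen's inequality gives $\bar X_\pm^\intercal\bar X_\pm/n\preceq Q_\pm$. By (4) and the hypothesis,
$$\mathrm{Tr}\,Q_-\simeq\mathrm{Tr}\,q,\qquad E\cdot Q_+\simeq E\cdot q .$$
Apply (3) with $\phi_t=\bar X_t$ on the first interval, and with $\phi_t=\bar X_-$ or $\phi_t=x$ on the second:
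$$\tfrac1n\bar X_-^\intercal X\approx Q_-,\qquad\tfrac1n\bar X_-^\intercal(X-\bar X_+)E\approx0,\qquad\tfrac1nx^\intercal(X-\bar X_+)E\approx0 .$$
Consequently
$$0\le\tfrac1n|(\bar X_+-\bar X_-)E^{1/2}|^2\le E\cdot\big(Q_++Q_--\tfrac2n\bar X_-^\intercal\bar X_+\big)\simeq E\cdot(q-Q_-).$$

The law of $Q_-$ does not depend on $E$. Using this inequality for $E$ and $I-E$, together with the trace identity, gives $Q_-\simeq q$. Taking $E=I$ then gives $|\bar X_+-\bar X_-|^2/n\simeq0$, and so $x^\intercal X/n\simeq x^\intercal\bar X_-/n$.

By the Nishimori identity, $(x,\bar X_-)$ has the law of $(X,\bar X_-)$. Thus $x^\intercal X/n\simeq q$. The law of $x^\intercal X$ does not depend on $\tau$, which proves the theorem. ∎

### B. The optimal model: proof of Proposition 1

**Free energy concentration.** Given $X$, the variable $nF_n$ is $C\sqrt n$-Lipschitz in $Z$. Replacing sample $\mu$ changes it by at most $L(y_\mu)+L(y'_\mu)$. Gaussian concentration and Bernstein's martingale inequality give $F_n\approx\mathbb E[F_n|X]$.

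If $|X-X'|^2\le\delta^2n$, the labels can be coupled so that each differs with probability at most $C\delta$. Then $\mathbb E[F_n|X]$ changes by at most $C\sqrt\delta$. Concentration of product measures in Hamming distance gives $F_n\approx\mathbb EF_n$.

Let $\tilde f(\alpha,\Lambda)$ be any subsequential limit of $\mathbb EF_n$. It is Lipschitz, and $\tilde f(0,\cdot)=\psi$.

**Adding a sample.** Suppose $\tilde f(\alpha,\cdot)$ is differentiable at $\Lambda\succ0$. Put $q=2\nabla\tilde f$ and $\bar X=\langle x\rangle$. By Theorem 2 and the Nishimori identity, $R^{12}\approx q$ and $R^{11}\approx\rho$. Averaging over replicas gives $(x^1)^\intercal\bar X/n\approx\bar X^\intercal\bar X/n\approx q$.

In $L^2(\mathcal N(0,I_n/n)\otimes\pi)$, with inner product $(\cdot,\cdot)$, consider
$$e_x(\theta,y)=e^{u_0(y,x^\intercal\theta)},\qquad\bar e(\theta,y)=P_q(y|\bar X^\intercal\theta).$$
Their inner products are continuous functions of the overlaps and do not otherwise depend on $n$. At the limiting overlaps, the Gaussian vectors $(x^1-\bar X)^\intercal\theta$, $(x^2-\bar X)^\intercal\theta$ and $\bar X^\intercal\theta$ are independent. Hence
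$$(e_{x^1}-\bar e,\ e_{x^2}-\bar e)\approx0,\qquad\tfrac1n(x^1-\bar X)^\intercal(x^2-\bar X)\approx0.\tag{5}$$

In particular $\langle e_x\rangle-\bar e\to0$. One more sample increases $n\mathbb EF_n$ by $\mathbb E(\langle e_x\rangle,\ln\langle e_x\rangle)$, which therefore tends to $\Psi(q)$. So for almost every $\Lambda$,
$$\tilde f(\alpha,\Lambda)=\psi(\Lambda)+\int_0^\alpha\Psi(2\nabla\tilde f(t,\Lambda))\,dt .$$
By convexity in $\Lambda$, the gradient is jointly continuous at each point where it exists. At every such point we thus have
$$\partial_\alpha\tilde f=\Psi(2\nabla\tilde f).\tag{6}$$

**Comparison.** Let $v,w$ be Lipschitz, with $0\preceq2\nabla v,2\nabla w\preceq\rho$. Suppose $v$ is convex in $\Lambda$ and satisfies (6) wherever $\nabla v$ exists. Suppose $w$ is differentiable and $\partial_\alpha w\ge\Psi(2\nabla w)$. We claim that $v\le w$ at $\alpha_0$ implies $v\le w$ for $\alpha\ge\alpha_0$.

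To see this, maximize $v-w-\eta(\mathrm{Tr}\Lambda-\ln\det\Lambda)-C\eta\alpha$ over $[\alpha_0,\alpha_1]\times\{\Lambda\succ0\}$. At a maximizer, the convex function $v(\alpha,\cdot)$ is touched from above. It is then differentiable there, and $\nabla v\preceq\nabla w+\eta I$. As $\nabla\Psi$ is bounded and positive semidefinite, $\partial_\alpha(v-w)<C\eta$ for suitable $C$. The maximizer must therefore have $\alpha=\alpha_0$. Let $\eta\to0$.

**Proof of (i).** Choose a basis $(E_j)$ of the symmetric matrices with $E_j\succeq0$, and independent variables $U_j$ uniform on $[0,1]$. A subscript $\delta$ denotes averaging over the shift $\Lambda\to\Lambda+\delta\sum_jU_jE_j$.

Let $\tilde q=2\nabla\tilde f$ at the shifted point. Then
$$\mathbb E\Psi(\tilde q)-\Psi(\mathbb E\tilde q)=\int_0^1\mathbb E\big[\nabla\Psi\big((1-t)\mathbb E\tilde q+t\tilde q\big)\cdot(\tilde q-\mathbb E\tilde q)\big]dt\ge0 .$$
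Indeed, both factors are nondecreasing in each $U_j$. Harris' inequality applies, with its usual inductive proof, because $A\cdot B\ge0$ for $A,B\succeq0$. We may thus compare $w=\tilde f_\delta$ with each affine function in (2). Letting $\delta\to0$ gives $\tilde f\ge f$.

For the converse we use the classical argument for Hopf's formula [24]. The function $f_\delta$ is jointly convex and within $C\delta$ of $f$. Put $q=2\nabla f_\delta(\alpha,\Lambda)$. Evaluating the tangent plane at $(0,r)$ and optimizing over $r$ gives
$$\alpha\,\partial_\alpha f_\delta\ge f-\tfrac12\Lambda\cdot q+\psi^*(q)-C\delta\ge\alpha\Psi(q)-C\delta .$$
Comparing $v=\tilde f$ with $w=f_\delta+C\sqrt\delta(1+\alpha)$, from $\alpha_0=\sqrt\delta$, gives $\tilde f\le f$.

**Proof of (ii).** Let $\lambda>0$, let $q$ be a maximizer, and put $r=\lambda I+\alpha T_{\rm out}(q)\succ0$. The first-order condition says that $q$ minimizes the convex function $\psi^*(q')-\frac12r\cdot q'$ on $0\preceq q'\preceq\rho$. Hence $q=T_{\rm in}(r)$. The case $\lambda=0$ follows by a limit.

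**Proof of (iii).** For all but countably many $\lambda>0$, the maximizer $q(\alpha,\lambda)=2\nabla f$ is unique. It is nondecreasing in both arguments. Its limit $q(\alpha)$ as $\lambda\downarrow0$ is a maximizer and a fixed point at $\lambda=0$.

Any other maximizer $q'$ at $\lambda=0$ satisfies $q'\preceq q(\alpha)$, because for $0\preceq E\preceq\lambda I$,
$$E\cdot q'\le2f(\alpha,E)-2f(\alpha,0)\le E\cdot q(\alpha,\lambda).$$
If the convex function $f(\cdot,0)$ is differentiable at $\alpha$, then $\Psi(q')=\Psi(q(\alpha))$. If also $q(\alpha)\succ0$, then $T_{\rm out}(q(\alpha))\succ0$ forces $q'=q(\alpha)$.

The Gaussian capacity bound makes $\psi^*$ finite on $q\prec\rho$, and $\rho$ is the only maximizer of $\Psi$. So $q(\alpha)\to\rho$ as $\alpha\to\infty$, and $\alpha_s=\inf\{\alpha:q(\alpha)\succ0\}$ is finite.

It remains to check stability. Define
$$\mathcal A[v]=\mathbb E\,\Gamma v\Gamma,\qquad\mathcal B[v]=\alpha\,\mathbb E\,HvH,$$
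so that state evolution has derivative $\mathcal{AB}$. The monotone functions $q(\alpha,\cdot)$ and $q(\cdot)$ have a derivative $v\succeq0$ almost everywhere. Differentiating the fixed-point equation gives $v=\mathcal A[v_0]+\mathcal{AB}[v]$, with $v_0=I$ or $v_0=T_{\rm out}(q)$ respectively. In both cases $\mathcal A[v_0]\succ0$. Thus $v\succ0$ and $\mathcal{AB}[v]\prec v$. Since $\mathcal{AB}$ preserves the order, its spectral radius is less than one. ∎

### C. No side information: proof of Theorem 3

We first record a consequence of (5). Let $\phi(x)$ take values in a Hilbert space, be bounded, and satisfy $(\phi(x^1),\phi(x^2))\approx0$. Then
$$(\phi(X),\ell)\approx0\tag{7}$$
for every bounded $\ell$ that is conditionally independent of $X$ given the observations.

To prove this, assume $\|\ell\|\le1$, and let $\beta$ be the posterior mass of $\{x:(\phi(x),\ell)>\delta\}$. The integral of $\phi$ over this set has norm at least $\delta\beta$. Squaring,
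$$\delta^2\beta^2\le\tfrac12\delta^2\beta^2+C\big\langle\mathbf 1\{(\phi(x^1),\phi(x^2))>\delta^2/2\}\big\rangle .$$
Hence $\mathbb E\beta^2$ is exponentially small. The same applies to $-\ell$, which gives (7).

Now let $x^0,x^1,x^2$ be the signal and two replicas at $\lambda=0$. Choose $\lambda'\in(0,\tau)$ at which the maximizer is unique. It tends to $q_0$ with $\tau$. Give each $x^a$ its own independent side channel of strength $\lambda'$, and define $\bar X^a$ and $\bar e^a$ from $\mathcal D$ and that channel. Applying (7) twice, to columns of $(x^a-\bar X^a)/\sqrt n$, yields
$$R^{ab}\approx\tfrac1n(\bar X^a)^\intercal\bar X^b\quad(a\ne b),\qquad\tfrac1n(\bar X^a)^\intercal\bar X^a\simeq q_0.\tag{8}$$

We next show that the three predictors $\bar e^a$ nearly agree. Let $\Pi_\mu$ be the conditional expectation of $e_X$ given the first $\mu-1$ samples. Write $\mathrm{av}$ for the average over the last $\tau n$ indices, and put $\bar\Pi=\mathrm{av}\,\Pi_\mu$. Then
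$$(\bar e^0,\ln\bar\Pi)\approx(e_X,\ln\bar\Pi)\ge\mathrm{av}\,(e_X,\ln\Pi_\mu)\approx\mathrm{av}\ln\Pi_\mu(\theta_\mu,y_\mu)\approx\frac{f(\alpha,0)-f(\alpha-\tau,0)}\tau .$$
The four steps use (7), Jensen's inequality, Bernstein's martingale inequality with $|\ln\Pi_\mu|\le L$, and telescoping.

By uniqueness of the maximizer, the right side tends to $\Psi(q_0)$ with $\tau$. Also $(\bar e^0,\ln\bar e^0)\simeq\Psi(q_0)$. So the relative entropy of $\bar e^0$ with respect to $\bar\Pi$ is $\simeq0$. Since $\bar\Pi$ depends only on $\mathcal D$, the same is true of $\bar e^1$ and $\bar e^2$. Pinsker's inequality gives $\|\bar e^a-\bar e^b\|_1\simeq0$.

By (8) and compactness, the overlaps are close to the cross-covariances of a centred Gaussian triple $(\omega^0,\omega^1,\omega^2)$ in which each $\omega^a$ has covariance $q_0$ and the laws $P_{q_0}(\cdot|\omega^a)$ agree almost surely. Write $\omega^1=g\omega^0+\zeta$, with $\zeta$ independent of $\omega^0$. Then $P_{q_0}$ is constant along the support of $\zeta$, so $\zeta=0$ and $g\in G$. The same argument applies to $\omega^2$. ∎

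### D. Localization of the student

From now on the hypotheses of Theorem 4 are in force, and constants $C$ are uniform over students.

**Lemma 5.** For each $\eta>0$ there are $\varepsilon,c>0$ with the following property. If $d(p,u)\le\varepsilon$, then with probability tending to one, $\frac1n\ln\mathcal Z$ and $\frac1n\ln\mathcal Z(\mathcal C)$ are within $\eta$ of $f$, and
$$\mathcal Z^{\otimes2}\big\{\mathrm{dist}((R^{01},R^{02},R^{12}),\mathcal O)+|R^{11}-\rho|>\eta\big\}\le e^{-cn}\mathcal Z(\mathcal C)^2 .$$

*Proof.* For the teacher this follows from Theorem 2 or 3 and Markov's inequality. Here we use that, by $G$-invariance, each neighbourhood of $\{R^{01}=q_0\}$ has posterior mass at least $1/|G|-o(1)$.

With probability tending to one, the matrix $(\theta_\mu)$ has bounded operator norm and $\sum_\mu L(y_\mu)^2+|Y|^2\le Cn$. The exponent in (1) is then bounded by $Cn$ and is $C\sqrt n$-Lipschitz in $x$.

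Consider two models at distance at most $\varepsilon$. Their exponents differ by at most $C\varepsilon n$. Couple their priors row by row. For any $\delta>0$, Chernoff's bound shows that $|x-x'|>\delta\sqrt n$ has probability at most $e^{-Mn}$, where $M\to\infty$ as $\varepsilon\to0$. So for small $\varepsilon$, $j\in\{1,2\}$ and every set $\mathcal E$,
$$\mathcal Z^{\otimes j}(\mathcal E)\le e^{C\delta n}\,\mathcal Z'^{\otimes j}(\mathcal E^\delta)+e^{-n/\delta},\tag{9}$$
where $\mathcal E^\delta$ is the $\delta\sqrt n$-neighbourhood of $\mathcal E$ in each replica. Apply (9) in both directions between student and teacher. It suffices to take $\delta$ small compared with $\eta$ and with the teacher's exponent $c$ for $\eta/2$. ∎

To avoid conditioning on a possibly null set, we multiply (1) by $e^{-n}$ outside $\mathcal C$. By Lemma 5, for small $\varepsilon$ this differs from conditioning on $\mathcal C$ by $o(1)$ in total variation. Let $\nu$ denote expectation over the signal, the observations, and replicas from this measure.

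### E. The cavity equations

In the sample model, let $\partial_a=\nabla_{z^a}$. We identify a polynomial $\mathcal P(\partial)$ with the random variable $e^{-V}\mathcal P(\partial)e^{V}$, where $V=u_0(y,z^0)+\sum_{a\ge1}u(y,z^a)$. Products are formed as differential operators before this identification.

Define arrays, for distinct $a,b\ge1$, by
$$(R_*^{00},R_*^{0a},R_*^{ab},R_*^{aa})=(\rho,m,q,s),\qquad(\hat R_*^{00},\hat R_*^{0a},\hat R_*^{ab},\hat R_*^{aa})=(0,\hat m,\hat q,\hat s).$$
All arrays satisfy $W^{ba}=(W^{ab})^\intercal$. The critical-point equations of $\Phi_{p,u}$ are
$$R_*^{ab}=\mathbb E\,\mathsf x^a(\mathsf x^b)^\intercal,\qquad\hat R_*^{ab}=\alpha\,\mathbb E\,\partial_a\partial_b^\intercal.\tag{10}$$

At finite $n$, let $\hat R^{ab}$ be $1/n$ times the sum over $\mu$ of $\partial_a\partial_b^\intercal$, evaluated at $y=y_\mu$ and $z^c=(x^c)^\intercal\theta_\mu$. Put
$$\Delta=(R-R_*,\ \hat R-\hat R_*).$$

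Fix $k=6$, and write $\|\cdot\|$ for the maximum norm over indices at most $k+4$. Set
$$\sum\nolimits^{(k)}t^{cd}=\sum_{c,d=0}^kt^{cd}-2k\sum_{c=0}^kt^{c,k+1}-k\,t^{k+1,k+1}+k(k+1)\,t^{k+1,k+2}.$$
For a pair of arrays $(W,\hat W)$ and $a,b\le k$, let $\mathcal J(W,\hat W)^{ab}$ be the pair
$$\tfrac12\,\mathbb E\Big[\big(\mathsf x^a(\mathsf x^b)^\intercal-R_*^{ab}\big)\sum\nolimits^{(k)}(\mathsf x^c)^\intercal\hat W^{cd}\mathsf x^d\Big],\qquad
\tfrac12\,\mathbb E\Big[\big(\alpha\partial_a\partial_b^\intercal-\hat R_*^{ab}\big)\sum\nolimits^{(k)}\partial_c^\intercal W^{cd}\partial_d\Big].$$

**Lemma 6.** Let $\vartheta$ solve (10) and be close to $\vartheta_0$. Let $\phi$ be a bounded Lipschitz function of $(\Delta^{cd})_{c,d\le2}$. For $a,b\le k$, with $C$ independent of $\phi$,
$$|\nu(\phi\,(\hat R-\hat R_*)^{ab})|\le C\nu(|\phi|\,\|R-R_*\|)+o(1),\tag{11}$$
$$|\nu(\phi\Delta^{ab})-(\mathcal J\nu(\phi\Delta))^{ab}|\le C\nu(|\phi|\,\|\Delta\|^2)+o(1).\tag{12}$$

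*Proof.* We may discard the event $\sum_\mu L(y_\mu)^2>Cn$, whose contribution is $o(1)$. All arrays are then bounded.

**Removing a sample.** By symmetry, we may replace $\hat R^{ab}$ by $\alpha\partial_a\partial_b^\intercal$ at the last sample. Deleting that sample from the arguments of $\phi$ costs $o(1)$. Let $\nu^-$ refer to the system without it.

Given that system, the fields $(x^c)^\intercal\theta$ of the last sample are Gaussian with covariances $R^{cd}$. Restoring the sample inserts the weight
$$\int\pi(dy)\,e^{u_0(y,z^0)}\prod_{c=1}^k\frac{e^{u(y,z^c)}}{\langle e^{u(y,z)}\rangle}.$$
Define $\nu_t$ by replacing each field by $\sqrt t$ times itself plus $\sqrt{1-t}$ times an independent Gaussian field with covariances $R_*^{cd}$. The independent part of covariance $s-q$ is integrated inside the bracket. Gaussian integration by parts gives
$$\frac d{dt}\nu_t(\phi\mathcal P)=\frac12\,\nu_t\Big(\phi\,\mathcal P\sum\nolimits^{(k)}\partial_c^\intercal(R-R_*)^{cd}\partial_d\Big).\tag{13}$$
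The terms with indices $k+1$ and $k+2$ come from the denominator. The formula can be applied a second time, with $k+2$ in place of $k$.

For $F\ge0$ depending on a bounded number of replicas of the reduced system, and for the polynomials $\mathcal P$ of degree at most six that occur, admissibility gives
$$\nu_t(F|\mathcal P|)\le C\nu^-(F),\qquad\nu^-(F)\le C\nu_1(F).\tag{14}$$

Take $\mathcal P=\alpha\partial_a\partial_b^\intercal-\hat R_*^{ab}$. At $t=0$ the sample decouples, so $\nu_0(\phi\mathcal P)=0$ by (10). The first derivative bound now gives (11).

The derivative at $t=0$ is the second component of $\mathcal J\nu^-(\phi\Delta)$. The second derivative is at most $C\nu^-(|\phi|\|\Delta\|^2)$. By (13) with $\mathcal P=1$, replacing $\nu^-(\phi\Delta)$ by $\nu(\phi\Delta)$ costs the same amount, plus $o(1)$. With (14), this proves the second component of (12).

**Removing a row.** By symmetry, we may replace $R^{ab}$ by $x_n^a(x_n^b)^\intercal$. We may also compute membership in $\mathcal C$ from the first $n-1$ rows. This affects only configurations near the boundary of $\mathcal C$, which are negligible by Lemma 5. Now let $\nu^-$ refer to the system in which row $n$ is deleted for both teacher and student.

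Restoring the row reweights each student replica. It also reweights the law of the labels by the teacher's likelihood ratio. By Taylor's formula, the log-weight of replica $c\ge0$ is
$$x_n^c\cdot\zeta^c+\tfrac12(x_n^c)^\intercal D^cx_n^c+\text{error},\qquad\zeta^c=\sum_\mu\theta_{\mu n}\nabla u^c_\mu,\quad D^c=\frac1n\sum_\mu\nabla^2u^c_\mu .$$
Here $u_\mu^c$ is $u$, or $u_0$ if $c=0$, evaluated at sample $\mu$ of the reduced system.

Over the column $(\theta_{\mu n})_\mu$, the error has mean absolute value $O(n^{-1/2})$, uniformly in the configuration. Both the exact and the approximate log-weights are bounded by $C(1+|\zeta^c|+\sum_\mu\theta_{\mu n}^2L(y_\mu))$. This quantity has bounded exponential moments of each fixed order for large $n$. Jensen's inequality controls the denominators, so the errors can be dropped at cost $o(1)$. The arrays also change by $o(1)$ when the row is deleted.

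Given the reduced system, the $\zeta^c$ are Gaussian, with
$$\mathbb E\zeta^c(\zeta^d)^\intercal+\mathbf 1_{c=d}D^c=\hat R^{cd}.$$
Define $\nu_t$ by multiplying $\zeta^c$ by $\sqrt t$ and $D^c$ by $t$. Keep the side channel of row $n$, and add to each student's log-weight
$$(1-t)\big[X_n^\intercal\hat mx_n+\tfrac12x_n^\intercal(\hat s-\hat q)x_n\big]+\sqrt{1-t}\;\xi^\intercal\hat q^{1/2}x_n .$$
At $t=0$ the row decouples and follows the row model. Formula (13) holds with $x_n^c$ in place of $\partial_c$ and $\hat R-\hat R_*$ in place of $R-R_*$, for any bounded function $\mathcal P$ of the last rows. The bounds (14) follow from Gaussian exponential moments and Jensen's inequality. The same expansion proves the first component of (12). ∎

### F. Non-degeneracy of the linearized equations

Let $\mathcal V$ be the finite-dimensional space of pairs of arrays that are invariant under permutations of the indices $3,4,\dots$.

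**Lemma 7.** Take $(p,u,\vartheta)=(p_0,u_0,\vartheta_0)$. If $(W,\hat W)\in\mathcal V$ agrees with $\mathcal J(W,\hat W)$ at all indices $a,b\le k$, then it is zero.

*Proof.* Write $q=q_0$, $r=\lambda I+\hat q_0$ and $P=P_{q_0}$. The teacher is now exchangeable with the replicas, so $\mathcal J$ commutes with permutations of $\{0,\dots,k\}$.

Extend $\mathcal A$ and $\mathcal B$ to all $K\times K$ matrices. They are self-adjoint and commute with transposition, and $\mathcal A$ is positive definite. The spectral radius $\varrho$ of $\mathcal{AB}$ is still less than one. Indeed $(\mathcal{AB})^j[v]=\mathbb EM_jvM_j^\intercal$ for random matrices $M_j$, and $\mathbb E|M_j|^2=\mathrm{Tr}(\mathcal{AB})^j[I]\to0$.

**Step 1: double differences.** For distinct $a,b,c,d$, put $v=W^{ac}-W^{ad}-W^{bc}+W^{bd}$, and define $\hat v$ likewise. In $\mathcal J$, only terms with one index in $\{a,b\}$ and one in $\{c,d\}$ contribute. They give $v=\mathcal A[\hat v]$ and $\hat v=\mathcal B[v]$. Hence $v=\hat v=0$.

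It follows that
$$W^{cd}=W_{\rm off}+A_c+A_d^\intercal\quad(c\ne d),\qquad W^{cc}=W_{\rm diag}+B_c,$$
with $A_c=B_c=0$ for $c\ge3$, and likewise for $\hat W$.

**Step 2: equations for single differences.** The matrices $A_c$ and $B_c$ are differences that change sign when $c$ is exchanged with an index at least $3$. By symmetry, each quadruple $(A,B,\hat A,\hat B)=(A_c,B_c,\hat A_c,\hat B_c)$ therefore solves the same closed system. We compute it for $c=0$.

In the row model, the perturbation is
$$(\mathsf x^0)^\intercal\hat A\sum_{d=1}^k(\mathsf x^d-\bar x)+\tfrac12(\mathsf x^0)^\intercal\hat B\mathsf x^0 .$$
Pair it with $(\mathsf x^0-\mathsf x^2)(\mathsf x^1)^\intercal$ and with $\mathsf x^0(\mathsf x^0)^\intercal-\mathsf x^1(\mathsf x^1)^\intercal$. Let $x\sim p_0$ and $h=rx+r^{1/2}\xi$, and let $\varphi$ be $\frac12x^\intercal\hat Bx-\bar x^\intercal\hat Ax$ minus its conditional mean given $h$. The result is
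$$A=\mathcal A[\hat A]+\mathbb E[\varphi\,x\bar x^\intercal],\qquad B=\mathbb E[\varphi\,xx^\intercal].\tag{15}$$

In the sample model, the perturbation changes $\mathbb Ez^0\omega^\intercal$ to $q+tA$ and $\mathbb Ez^0(z^0)^\intercal$ to $\rho+tB$. Put $\Omega=Aq^{-1}$. To first order, $z^0$ given $\omega$ has mean $(I+t\Omega)\omega$ and covariance $\rho-q+t(B-A-A^\intercal)$. The density of $y$ becomes $P(1+t\chi)$, where
$$\chi=\gamma\cdot\Omega\omega+\tfrac12(B-A-A^\intercal)\cdot\nabla^2P/P .$$
Here gradients are in $\omega$, and $\partial_0$ acts on this density as $(I+t\Omega)^{-\intercal}\nabla$. Differentiating $\alpha\mathbb E(\partial_0-\partial_2)\partial_1^\intercal$ and $\alpha\mathbb E(\partial_0\partial_0^\intercal-\partial_1\partial_1^\intercal)$ gives
$$\hat A=-\Omega^\intercal\hat q_0+\alpha\mathbb E[\nabla\chi\,\gamma^\intercal],\qquad\hat B=-\alpha\mathbb E[\chi\nabla^2P/P].\tag{16}$$

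**Step 3: an energy identity.** Put $w=\hat A+\Omega^\intercal r$. Integration by parts in $\omega$ gives
$$\mathbb E[\nabla\chi\,\gamma^\intercal]=\mathbb E\big[\chi(q^{-1}\omega\gamma^\intercal-\nabla^2P/P)\big].$$
With (16), this yields
$$\mathcal E_{\rm out}:=\alpha\mathbb E\chi^2+\lambda\mathrm{Tr}(\Omega q\Omega^\intercal)=\mathrm{Tr}(Aw)-\tfrac12B\cdot\hat B.\tag{17}$$

For a vector field $v(x,h)$, define $\mathsf S(v)=(r^{-1}h-x)\cdot v-\mathrm{div}_hv$. Gaussian integration by parts gives
$$\mathbb E[\mathsf S(v)F]=\mathbb E[v\cdot\nabla_hF],\qquad\mathbb E[\mathsf S(v)\mathsf S(v')]=\mathbb E[v^\intercal r^{-1}v'+\mathrm{Tr}(\nabla_hv\nabla_hv')].\tag{18}$$
Let $\Xi=\varphi+\mathsf S(r\Omega\bar x)$. For any matrix $M$, (15) and (18) give
$$\mathbb E[\varphi\,\mathsf S(M\bar x)]=M\cdot(\mathcal A[\hat A]-A),\qquad\mathbb E[\mathsf S(r\Omega\bar x)\mathsf S(M\bar x)]=M\cdot(A+\mathcal A[\Omega^\intercal r]).$$
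Next, $\mathsf S(M(x-\bar x))$ is centred given $h$, and $\Xi$ differs from $\frac12x^\intercal\hat Bx-\bar x^\intercal wx$ by a function of $h$. So (18) gives $\mathbb E[\Xi\,\mathsf S(M(x-\bar x))]=-M\cdot\mathcal A[w]$. Altogether,
$$\mathbb E[\Xi\,\mathsf S(M\bar x)]=M\cdot\mathcal A[w],\qquad\mathbb E[\Xi\,\mathsf S(Mx)]=0.\tag{19}$$

From (15) we also have $\mathbb E\varphi^2=\frac12B\cdot\hat B-\mathrm{Tr}(\hat A(A-\mathcal A[\hat A]))$. Expanding the square gives
$$\mathbb E\Xi^2=\tfrac12B\cdot\hat B-\mathrm{Tr}(Aw)+\mathrm{Tr}(w\mathcal A[w]).$$
Adding (17), we obtain
$$\mathbb E\Xi^2+\mathcal E_{\rm out}=\mathrm{Tr}(w\mathcal A[w]).\tag{20}$$

**Step 4: stability forces $w=0$.** Put $\Sigma=q-q\rho^{-1}q\succ0$, and define the positive definite operator $\mathcal K[M]=\Sigma Mr^{-1}$.

The vector $\bar x-q\rho^{-1}x$ has second moment $\Sigma$. Use $\Xi^2\ge2\Xi T-T^2$ with $T=\mathsf S(N^\intercal(\bar x-q\rho^{-1}x))$. By (18) and (19), for every matrix $N$,
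$$\mathbb E\Xi^2\ge2\mathrm{Tr}(N\mathcal A[w])-N\cdot\mathcal K[N]-\mathrm{Tr}(N\mathcal A[N]).\tag{21}$$

In the sample model, $\zeta=\omega-q\rho^{-1}z^0$ is Gaussian with the same covariance $\Sigma$, and is independent of $(z^0,y)$. Test $\chi$ in the same way against $\zeta^\intercal\Sigma^{-1}M\gamma-\mathrm{div}_\omega(M\gamma)$. The analogue of (18), with (16), gives
$$\alpha\mathbb E\chi^2\ge2M\cdot(w-\lambda\Omega^\intercal)-M\cdot\Sigma^{-1}M\hat q_0-\mathrm{Tr}(M\mathcal B[M]).$$
Since $q\succeq\Sigma$, we also have $\mathrm{Tr}(\Omega q\Omega^\intercal)\ge2M\cdot\Omega^\intercal-M\cdot\Sigma^{-1}M$. Therefore
$$\mathcal E_{\rm out}\ge2M\cdot w-M\cdot\mathcal K^{-1}[M]-\mathrm{Tr}(M\mathcal B[M]).\tag{22}$$

Let $v$ solve $(\mathcal K+\mathcal A)[v]=\mathcal K[w]$. Choose $N=w-v$ and $M=\mathcal A[v]=\mathcal K[N]$. Then (20)–(22) reduce to
$$2\,v\cdot\mathcal A[v]\le v^\intercal\cdot\mathcal A[v]+v^\intercal\cdot\mathcal{ABA}[v].$$
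For the inner product defined by $\mathcal A$, transposition is an isometry, and $\mathcal{BA}$ is self-adjoint with norm $\varrho$. The right side is thus at most $(1+\varrho)\,v\cdot\mathcal A[v]$. Hence $v=0$ and $w=0$.

**Step 5: the remaining solutions are symmetries.** By (20), we have $\Xi=0$, $\chi=0$ and $\lambda\Omega=0$. Then $\hat B=0$ by (16). Also $\varphi=-\mathsf S(r\Omega\bar x)$, so $B=0$ by (15) and (18).

Suppose $\lambda=0$. The equation $\mathbb E[\Xi|h]=0$ reads
$$\int dp_0(x)\ \Omega x\cdot\nabla_xe^{h\cdot x-\frac12x^\intercal rx}=0\qquad\text{for all }h .$$
By uniqueness of the Laplace transform, $\mathrm{div}(\Omega x\,p_0)=0$ as a distribution. So $e^{t\Omega}$ preserves $p_0$, and $\Omega\rho+\rho\Omega^\intercal=0$.

With this relation and $B=0$, the function $P\chi$ is the convolution of $\Omega z\cdot\nabla e^{u_0(y,z)}$ with $\mathcal N(0,\rho-q)$. It vanishes, so $e^{t\Omega}$ also preserves $u_0$. It then preserves the variational problem (2) and its unique maximizer, and so belongs to $G$. As $G$ is finite, $\Omega=0$.

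In all cases, therefore, $A=\hat A=0$.

**Step 6: constant arrays.** Only $W_{\rm off},W_{\rm diag}$ and their conjugates remain. In the equations for the index $00$, all terms involving student replicas cancel. Since $\int e^{u_0}d\pi=1$, nonconstant monomials in $\partial_0$ have mean zero. This gives $\hat W_{\rm diag}=0$, and then $W_{\rm diag}=0$.

What is left is a variation within the optimal setting:
$$W_{\rm off}=\mathcal A[\hat W_{\rm off}],\qquad\hat W_{\rm off}=\mathcal B[W_{\rm off}].$$
Both vanish because $\varrho<1$. ∎

### G. Proof of Theorem 4

**The critical point.** As $d(p,u)\to0$, interpolation between derivatives shows that $(u-u_0)/L$ tends to zero uniformly together with its first five derivatives. The right side of (10) therefore converges to that of the teacher, in $C^1$ near $\vartheta_0$.

By the computation (13), the teacher's derivative at $\vartheta_0$ is $\mathcal J$, restricted to arrays that are symmetric in the student replicas and have zero $00$ entry. Lemma 7 and the inverse function theorem give a unique solution $\vartheta$ near $\vartheta_0$. It tends to $\vartheta_0$ as $d\to0$.

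By continuity, Lemma 7 also gives a bound that is uniform for small $d$:
$$\|\mathsf W\|\le C\max_{a,b\le k}|\mathsf W^{ab}-(\mathcal J\mathsf W)^{ab}|,\qquad\mathsf W\in\mathcal V.\tag{23}$$

**Concentration.** Fix a small $\eta>0$. By Lemma 5, we can choose $\varepsilon$ so that $\nu(\|R-R_*\|>\eta)\to0$.

Apply (11) with $\phi\ge0$ a function of one entry of $\hat R-\hat R_*$, supported where that entry exceeds $2C\eta$. This gives $2C\eta\,\nu(\phi)\le C\eta\,\nu(\phi)+o(1)$, so $\nu(\phi)\to0$. The same argument works for negative values. Hence
$$\nu(\|\Delta\|>C'\eta)\to0 .$$

Now let $\phi$ run over the entries of $(\Delta^{ab})_{a,b\le2}$, truncated at $\pm1$. The array $\nu(\phi\Delta)$ belongs to $\mathcal V$. Combining (12), (23) and exchangeability of the replicas,
$$\nu(\|\Delta\|^2)\le C\nu(\|\Delta\|^3)+o(1)\le C''\eta\,\nu(\|\Delta\|^2)+o(1).$$
The constant $C''$ does not depend on $\eta$. Taking $\eta<1/C''$ gives $\nu(\|\Delta\|^2)\to0$, which proves (a).

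Both interpolations in Lemma 6 now have derivative $o(1)$. For the row interpolation, this proves (b).

**The free energy.** Let $(p_t,u_t)=(1-t)(p_0,u_0)+t(p,u)$, and let $\mathcal Z_t$ be its partition function, with the factor $e^{-n}$ outside $\mathcal C$. For $0<t<1$ the density $j_t=d(p-p_0)/dp_t$ is bounded, and
$$\frac d{dt}\frac1n\ln\mathcal Z_t=\Big\langle\frac1n\sum_ij_t(x_i)+\frac1n\sum_\mu(u-u_0)(y_\mu,x^\intercal\theta_\mu)\Big\rangle .$$

Apply the row and sample interpolations to these two averages, taking for $\phi$ a bounded Lipschitz function of the average itself. Only the first derivative bound is needed. It shows that their sum converges in $L^1(\nu)$ to
$$\mathbb Ej_t(\mathsf x^1)+\alpha\,\mathbb E(u-u_0)(y,z^1).$$
Since $\vartheta$ is a critical point, this is $\frac d{dt}\Phi(p_t,u_t)$.

Integrate over $[\tau,1-\tau]$. By (9) and Lemma 5, the two omitted intervals contribute an amount that vanishes with $\tau$. At $t=0$ the limit is $f=\Phi(p_0,u_0)$. Hence
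$$\tfrac1n\ln\mathcal Z(\mathcal C)\to\Phi(p,u)\qquad\text{in probability}.$$

Finally, $G$ is finite and preserves the teacher. After enlarging $S$ and $L$ by constant factors and decreasing $\varepsilon$, the same result applies to every $(p^g,u^g)$. By Lemma 5, the sets $\mathcal Cg^\intercal$ carry all but a vanishing fraction of $\mathcal Z$. This proves (c). ∎
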